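\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Accuracy limits of image and holonomic approximations of first-passage-time distributions of fast, coloured noise driven leaky neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Houben approximated the first-passage-time distribution of a neuron with leak rate $k$ and threshold $x_c$, driven by the noise $\sigma(dW/dt+rW)$, using a Gaussian and its mirror image.
Here it is determined how far this can be improved for fast sub-threshold neurons: $k\to\infty$, with $r/k>0$ and the other parameters fixed. Errors are those of the survival probability on a fixed compact interval of positive times.
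For the `eigen' colouring $r=k$ and a reset away from the fixed point, the best formula with $N$ images, of arbitrary complex positions and weights, has an error of exact order $k^{1-N}e^{-x_c\sqrt{2k}/\sigma}$.
For every other ratio $r/k$ the best error has the order of a power of $k$, and for all but countably many ratios this order is $k^{-N}$.
Outside a countable set of ratios, a power-law lower bound also holds for all formulas that satisfy a linear differential equation of bounded order with polynomial coefficients of bounded degree.
\end{abstract}

\section{Introduction}
The spike times of a neuron are random, and much of their theory rests on first-passage problems for integrate-and-fire models \citep{Burkitt}. With coloured input the membrane potential is generally not a Markov process, and one has to rely on approximations. Houben \citep{Houben} considered the leaky neuron
\begin{equation}\label{eq:model}
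dx=-kx\,dt+\sigma\left[rW\,dt+dW\right],\qquad x(0)=x_0,
\end{equation}
where $W$ is a Wiener process. Let $\tau$ be the first time at which $x$ reaches the threshold $x_c$, let $S(t)=\PP(\tau>t)$, and let $\nu(t)=\Var x(t)$. A Gaussian of variance $\nu(t)$ centred at $x_c-z$, minus its image at $x_c+z$, leaves below the threshold the mass
\[
Q_z(t)=\erf\big(z/\sqrt{2\nu(t)}\big).
\]
By matching a transient to a steady state, Houben obtained the approximation
\[
S_H(t)=\tfrac12\left[Q_{x_c-x_0e^{-kt}}(t)+Q_{x_c}(t)\right].
\]
It was derived for the `eigen' colouring $r=k$, with an error estimated as proportional to $-x_0\exp(-kx_c^2/3\sigma^2)$. It was then carried over to $r\neq k$, on the expectation that the solution remains a superposition of Gaussians.

Several ways to refine such a formula are known. Adding images is classical \citep{Daniels,Lerche}. For $r=k$ the problem is that of a Brownian motion and an exponential boundary, for which there are series in the amplitude \citep{Urd11,Urd12} and piecewise linear approximations \citep{Tamborrino}. Taylor expansions with error bounds exist for general boundaries \citep{Liang}. Fast coloured noise is known to shift the threshold by an amount proportional to the square root of its correlation time \citep{Fourcaud,Hagan,Marshall}. Mixtures of white and Ornstein--Uhlenbeck noise have been treated by perturbation in the coloured part \citep{Georgiou,Moreno,Walter}. In probability, threshold shifts appear as corrected diffusion approximations \citep{Siegmund}, developed to all orders for random walks \citep{Blanchet,Chang} and to first order for general Markov random walks \citep{Fuh}. These works construct approximations. They do not bound from below the error of the best formula of a given size.

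This letter proves such bounds in the limit of fast neurons, for which $S_H$ was designed. Throughout, $\sigma>0$, $x_0$, $x_c>\max(0,x_0)$, the ratio $q=k/r\in(0,\infty)$ and an interval $I=[t_1,t_2]$ with $0<t_1<t_2$ are fixed, and $k\to\infty$. With $\|\cdot\|$ the supremum norm on $I$, the error of the best $N$-image formula is
\[
\err_N=\inf\Big\{\Big\|S-w_0-\sum_{j=1}^Nw_jQ_{z_j}\Big\|:\ w_j,z_j\in\mathbb C\Big\}.
\]
The weights and positions may depend on all parameters in any way. On $I$, the formula $S_H$ is within $O(e^{-kt_1})$ of the one-image formula $Q_{x_c}$. Transients of this size are negligible in all the bounds below.

Section \ref{sec:eigen} finds the exact order of $\err_N$ for $r=k$, and section \ref{sec:colour} does so for every other ratio. The latter also shows that, outside a countable set of ratios, replacing images by other classical special functions still leaves an error of at least a power of $k$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants for large $k$. These constants, and the changing positive constants $C$ and $\delta$, may depend on $N$ and on the fixed parameters.

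\section{`Eigen' coloured noise}\label{sec:eigen}
For $r=k$ the solution of (\ref{eq:model}) is $x=\sigma W+x_0e^{-kt}$, so $S_H$ is exact if $x_0=0$. Otherwise its error is much larger than estimated in \citep{Houben}, and no fixed number of images reaches that estimate.

\begin{theorem}\label{th:eigen}
Let $r=k$ and $x_0\neq0$. Uniformly on $I$,
\[
S(t)-S_H(t)\sim-x_0\sqrt{\frac{2}{\pi\sigma^2t}}\;e^{-x_c\sqrt{2k}/\sigma}.
\]
For every fixed $N\geq1$, $\ \err_N\asymp k^{1-N}e^{-x_c\sqrt{2k}/\sigma}$.
\end{theorem}

\subsection{A lower bound for image formulas}
This subsection applies to every $q$. It uses the familiar fact that samples of a sum of $N$ exponentials form a Hankel matrix of rank at most $N$ (see e.g.\ \citep{Beylkin}).

Regard functions of $t$ as functions of $y=1/\nu(t)$, and fix $n\geq1$. The variance $\nu$ is increasing and tends to $\sigma^2t/q^2$ as $k\to\infty$. Hence for large $k$ the image of $I$ contains a fixed interval $[y_0,y_0+(2n-1)h]$ with $h>0$. For a bounded function $F$, define a linear functional on polynomials in $\zeta$ of degree at most $2n-2$ by
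\[
\mathcal L_F(\zeta^j)=\int_{y_0+jh}^{y_0+(j+1)h}\sqrt{2\pi y}\;dF(y).
\]
The integral is understood by parts, so $|\mathcal L_F(\zeta^j)|\leq C\|F\|$. Since $\sqrt{2\pi y}\,dQ_z=ze^{-z^2y/2}dy$,
\begin{equation}\label{eq:LQ}
\mathcal L_{Q_z}(P)=g(z)\,P\big(e^{-hz^2/2}\big),\qquad g(z)=z\int_{y_0}^{y_0+h}e^{-z^2y/2}\,dy.
\end{equation}
Write $\zeta_c=e^{-hx_c^2/2}$.

\begin{lemma}\label{lem:hankel}
If $P_j$ is a monic polynomial of degree $j$ for $0\leq j<n$, then
\[
\big|\det\big(\mathcal L_S(P_iP_j)\big)_{0\leq i,j<n}\big|\leq C\,\err_0\err_1\cdots\err_{n-1}.
\]
\end{lemma}
\begin{proof}
By row and column operations the determinant equals that of $\mathsf H_S=(\mathcal L_S(\zeta^{i+j}))$. If $F$ is an $N$-image formula, then $\mathsf H_F$ has rank at most $N$ by (\ref{eq:LQ}). The $(N+1)$th singular value of $\mathsf H_S$ is therefore at most $C\|S-F\|$, and so at most $C\err_N$. Multiply these bounds.
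\end{proof}

Thus upper bounds on $\err_0,\dots,\err_{n-1}$ are all sharp as soon as their product has the order of this determinant.

\subsection{Survival probability and proof of Theorem \ref{th:eigen}}
Dividing $x$ by $\sigma$, take $\sigma=1$. Then $\nu(t)=t$, and $\tau$ is the time at which $W$ meets $b(t)=x_c-x_0e^{-kt}$. This boundary stays between two positive constants. Wald's identity gives
\[
\E\left[e^{-\lambda\tau}\exp\big(-\sqrt{2\lambda}\,x_0e^{-k\tau}\big)\right]=e^{-x_c\sqrt{2\lambda}},\qquad\lambda>0.
\]
The event $\tau\leq k^{-3/4}$ has probability $O(e^{-\delta k^{3/4}})$, and off this event $e^{-k\tau}\leq e^{-k^{1/4}}$. Consequently
\begin{equation}\label{eq:wald}
\E e^{-\lambda\tau}\sim e^{-x_c\sqrt{2\lambda}}\quad\text{uniformly for }k/2\leq\lambda\leq2k.
\end{equation}
Put $Z=\E e^{-k\tau}$, and let $\widetilde\E$ denote expectation under the law with density $e^{-k\tau}/Z$. By (\ref{eq:wald}), $\widetilde\E e^{\theta\sqrt k\tau}\to e^{\theta x_c/\sqrt2}$ for every real $\theta$. Hence, with $(\cdot)_j$ the rising factorial,
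\[
\mu_j:=(3/2)_j\,\widetilde\E(\sqrt k\,\tau)^j\longrightarrow(3/2)_j\,(x_c/\sqrt2)^j .
\]
The $\mu_j$ are the moments of $\sqrt k\,\tau$ times an independent gamma variable of shape $3/2$. Their limits are the moments of a gamma law, whose Hankel determinants are positive.

Next stop the bounded martingale $s\mapsto\erf\big((b(t)-W_s)/\sqrt{2(t-s)}\big)$ at $\tau\wedge t$:
\[
S(t)=\erf\frac{b(t)}{\sqrt{2t}}-\E\left[\erf\frac{x_0(e^{-k\tau}-e^{-kt})}{\sqrt{2(t-\tau)}};\ \tau<t\right].
\]
For $\tau\geq t_1/2$ the integrand is $O(\sqrt k\,e^{-kt_1/2})$. For $\tau<t_1/2$ it is
\[
x_0e^{-k\tau}\sqrt{\frac{2}{\pi(t-\tau)}}+O(e^{-2k\tau}+e^{-kt_1}).
\]
By (\ref{eq:wald}), these errors have expectation $O(Zk^{-p})$ for every $p$. Introduce
\[
\Phi_u=\int_0^{1/t}\frac{e^{uy}}{\sqrt{2\pi y}}\,dy,
\]
which equals $Q_z/z$ when $z^2=-2u\neq0$. The Taylor series of $\sqrt{2/(\pi(t-\tau))}$ in $\tau$ is $\sum_j(3/2)_j\,\tau^j\,\partial_u^j\Phi_u|_{u=0}/j!$. So for every $J$, uniformly on $I$,
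\begin{equation}\label{eq:eigenexp}
S=Q_{x_c}-x_0Z\Big[\sum_{j<J}\frac{\mu_jk^{-j/2}}{j!}\,\partial_u^j\Phi_u\big|_{u=0}+O(k^{-J/2})\Big].
\end{equation}
The case $J=1$ gives the first claim of the theorem, and $\err_1=O(Z)$.

For $N\geq2$ take the Gauss quadrature rule for the moments $\mu_j$, with $N-1$ nodes $u_l>0$ and weights $w_l$. The nodes and weights stay bounded, because the moments converge to those of a gamma law. The rule is exact below degree $2N-2$, so (\ref{eq:eigenexp}) gives
\[
\Big\|S-Q_{x_c}+x_0Z\sum_lw_l\Phi_{u_l/\sqrt k}\Big\|=O(Zk^{1-N}).
\]
Thus $\err_N=O(Zk^{1-N})$ for $N\geq1$, while $\err_0\leq1$.

For the lower bounds apply Lemma \ref{lem:hankel} with $P_0=1$ and $P_{i+1}=(\zeta-\zeta_c)(\zeta-1)^i$. From (\ref{eq:LQ}), (\ref{eq:eigenexp}) and $\mathcal L_{\Phi_u}(P)=P(e^{hu})\int_{y_0}^{y_0+h}e^{uy}dy$,
\begin{align*}
\mathcal L_S(1)&\to g(x_c)>0,\qquad \mathcal L_S(P_{i+1})=O(Zk^{-i/2}),\\
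\mathcal L_S(P_{i+1}P_{j+1})&=-x_0Zh(1-\zeta_c)^2\,(h/\sqrt k)^{i+j}\big(\mu_{i+j}+o(1)\big).
\end{align*}
Eliminating the first row and column changes the remaining entries only by $O(Z^2k^{-(i+j)/2})$. The determinant therefore has order
\[
Z^{n-1}k^{-(n-1)(n-2)/2}=\prod_{N=1}^{n-1}Zk^{1-N}.
\]
This is the product of the upper bounds, so each of them is sharp. \qed

\section{Extension to the other noise colourings}\label{sec:colour}
Away from $r=k$ the exponential factor is lost.

\begin{theorem}\label{th:images}
Let $q=k/r\neq1$.
\begin{enumerate}
\item[(a)] $\|S-S_H\|\asymp k^{-1/2}$.
\item[(b)] There is an infinite sequence of integers $0=n_0<n_1<\cdots$, depending only on $q$, such that
\[
\err_N\asymp k^{-(n_i+n_{i+1}-1)/2}\qquad\text{for }n_i\leq N<n_{i+1}.
\]
The upper bounds are achieved uniformly over all $t>0$.
\item[(c)] For all but countably many $q$ one has $n_i=i$ for all $i$, so that $\err_N\asymp k^{-N}$ for every fixed $N$.
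\end{enumerate}
\end{theorem}

The obstruction is not peculiar to images. Let $\mathcal D_N$ be the set of smooth functions $F$ on $I$ that satisfy an equation
\[
\sum_{i,j=0}^Nc_{ij}\,t^iF^{(j)}(t)=0
\]
with complex $c_{ij}$, not all zero. Functions satisfying such an equation for some $N$ are called holonomic. They are closed under sums, products, integration and algebraic substitution \citep{Stanley}. For example, mixtures of a given number of delayed inverse Gaussian or gamma distributions lie in one class $\mathcal D_N$ wherever they are smooth, whatever their parameters. So do sums of a given number of images, each with its own drift and its own affine variance.

\begin{theorem}\label{th:holonomic}
For all but countably many $q$ the following holds. For every $N$ there is a $p<\infty$ such that
\[
\inf_{F\in\mathcal D_N}\|S-F\|\geq k^{-p}\qquad\text{for all large }k.
\]
\end{theorem}

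The value $q=1$ is a true exception, by Theorem \ref{th:eigen}, since there $Q_{x_c}\in\mathcal D_2$. The proofs encode the steady state in one analytic function $B$. Very accurate image formulas would force $B$ to be an exponential polynomial, and very accurate holonomic formulas would force it to be holonomic.

\subsection{Expansion of the steady state}
Put $\alpha=q-1$ and $\varepsilon=\sigma/(q\sqrt k)$. With $W$ now a rescaled Wiener process, the solution of (\ref{eq:model}) is $x(t)=x_0e^{-kt}+\varepsilon X_{kt}$, where
\[
X_s=W_s+\alpha U_s=qU_s+\int_0^sU,\qquad dU=-U\,ds+dW,\quad U_0=0.
\]
Thus $\nu(t)=\varepsilon^2V(kt)$, with
\[
V(s)=\int_0^s(1+\alpha e^{-u})^2du=s+s_0+O(e^{-s}),\qquad s_0=2\alpha+\alpha^2/2.
\]
Let $\tau_c$ be the time at which $X$ first hits $c\in\mathbb R$. Write $\lambda=\beta^2/2$, and $\phi_\beta(c)=\E e^{-\lambda\tau_c}$ for $|\arg\beta|\leq\pi/4$. This function is even in $c$. For real $\beta$, let $\PP_\beta$ be the law under which $W$ has drift $\beta$.

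The path is cut into independent cycles. Let $T$ be the first zero of $U$ after an independent time $\vartheta$ that is uniform on $[1,2]$. Repeating this gives regeneration times $T=T_1<T_2<\cdots$. Put
\[
\xi=X_T=W_T=\int_0^TU,\qquad U^*=\max_{[0,T]}|U|,\qquad \Gamma=T+\int_0^TU^2+(U^*)^2,
\]
so that $\max_{[0,T]}|X|\leq C\Gamma$. Two facts about a cycle are needed.

First, \emph{$\Gamma$ has an exponential moment under each $\PP_\beta$}, so $U^*$ has all exponential moments. Indeed, let $\mathcal G$ be the generator of $U$, and let $m(u)$ be the mean time to reach $0$ from $u$. Away from $0$, $\mathcal Gm=-1$ and $m'$ is bounded. For large $C$ and then small $\eta>0$, the function $\Psi=\exp[\eta(u^2+Cm)]$ satisfies $\mathcal G\Psi\leq-\delta(1+u^2)\Psi$ away from $0$. Hence $\Psi(U_s)\exp[\delta\int_\vartheta^s(1+U^2)]$ is a supermartingale on $[\vartheta,T]$. Optional stopping and the maximal inequality control this part of the cycle, and Gaussian tails control $[0,\vartheta]$.

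Second, given $\vartheta$ and the path of $U$ from $\vartheta$ onwards, $\xi$ is Gaussian with variance bounded away from zero. Hence \emph{$\xi$ has a bounded density}, and $\psi(\theta)=\E e^{\theta\xi}$ tends to zero as $|\mathrm{Im}\,\theta|\to\infty$, uniformly in a strip around the imaginary axis. Since $T$ has a density, \emph{$(T,\xi)$ has a joint density}. As $\xi$ is symmetric, every $\tau_c$ is finite.

Conditioning on the first cycle gives
\begin{equation}\label{eq:renewal}
(1-K+D)\phi_\beta=\chi,\qquad \chi(c)=\E[e^{-\lambda\tau_c};\tau_c\leq T],
\end{equation}
where
\[
Kf(c)=\E[e^{-\lambda T}f(c-\xi)],\qquad Df(c)=\E[e^{-\lambda T}f(c-\xi);\tau_c\leq T].
\]
For $\mathrm{Re}\,\lambda\geq0$ the bounded solution is unique, because $|(K-D)^nf(c)|\leq\PP(\tau_c>T_n)\sup|f|$.

\begin{lemma}\label{lem:A}
There is a function $A(\beta)=A(\beta,q)$, jointly analytic near every point $(0,q)$ with $q>0$, such that $A(0)=1$ and
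\[
\phi_\beta(c)=A(\beta)e^{-\beta|c|}+O(|\beta|e^{-\delta|c|})
\]
for small $\beta$ with $|\arg\beta|\leq\pi/4$, locally uniformly in $q$.
\end{lemma}
\begin{proof}
Fix $q$. Choose $\delta$ small compared with the exponential moment of $\Gamma$, and such that the only zero of $1-\psi$ in $|\mathrm{Re}\,\theta|\leq\delta$ is the double zero at $0$. Let $\mathcal H$ be the Hilbert space of even $f$ with $e^{\delta|c|}f\in L^2$, and consider
\[
\mathcal T_\beta:\mathbb C\oplus\mathcal H\to\mathcal H,\qquad\mathcal T_\beta(A,f)=(1-K+D)(Ae^{-\beta|\cdot|}+f).
\]
Wald's identity $\E e^{-\lambda T+\beta\xi}=1$ holds for real $\beta$, and hence for small complex $\beta$. It gives, for $c>0$,
\[
(1-K)e^{-\beta|\cdot|}(c)=\E\big[e^{-\lambda T}\big(e^{-\beta(c-\xi)}-e^{-\beta|c-\xi|}\big);\ \xi>c\big].
\]
This function, $De^{-\beta|\cdot|}$ and $\chi$ are analytic in $\beta$ and $O(e^{-2\delta|c|})$. The operators $K$ and $D$ are bounded on $\mathcal H$ and analytic in $\beta$. So $\mathcal T_\beta$ is an analytic family near $\beta=0$. The Cauchy--Schwarz inequality and the bounded density of $\xi$ also give
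\begin{equation}\label{eq:point}
|Kf(c)|+|Df(c)|\leq Ce^{-\delta|c|}\|f\|_{\mathcal H}.
\end{equation}

Let $\beta=0$. The two-sided Laplace transform identifies $\mathcal H$ with the even functions in the Hardy space of the strip, and turns $1-K$ into multiplication by $1-\psi$. An even function that vanishes at $0$ has at least a double zero there. Hence $1-K$ is injective on $\mathcal H$ with range $\{f:\int f=0\}$, and has index $-1$. The kernel of $D$ is bounded, and its row at $c$ has integral $\PP(\tau_c\leq T)\leq\PP(C\Gamma\geq|c|)$. So $D$ is Hilbert--Schmidt on $\mathcal H$, and $\mathcal T_0$ is Fredholm of index $0$. If $\mathcal T_0(A,f)=0$, then $A+f$ is bounded by (\ref{eq:point}), and vanishes by uniqueness. Therefore $\mathcal T_0$ is invertible.

It follows that $(A,f)=\mathcal T_\beta^{-1}\chi$ is analytic near $\beta=0$, where it equals $(1,0)$. The equation and (\ref{eq:point}) give a version of $f(c)$ that is analytic in $\beta$ and $O(e^{-\delta|c|})$ for every $c$. Schwarz's lemma supplies the factor $|\beta|$. For $|\arg\beta|\leq\pi/4$ the function $Ae^{-\beta|\cdot|}+f$ is a bounded solution of (\ref{eq:renewal}), so it is $\phi_\beta$.

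To vary $q$, keep $X=qU+\int U$ but give $U$ a relaxation rate $\kappa$ near $1$, and put $\lambda=\beta^2/(2\kappa^2)$, so that Wald's identity persists. By Girsanov's theorem this inserts in each cycle expectation the weight
\[
\exp\Big[\tfrac12(\kappa-1)T-\tfrac12(\kappa^2-1)\int_0^TU^2\Big].
\]
The weight is analytic in $\kappa$ and at most $e^{C|\kappa-1|\Gamma}$ in modulus. The construction is therefore jointly analytic in $(\beta,\kappa)$. The new process has the law of $\kappa^{-3/2}X_{\kappa s}$ with ratio $q\kappa$, so the coefficient obtained is $A(\kappa^{-3/2}\beta,q\kappa)$.
\end{proof}

Define $B$ and its coefficients $m_j$, which are real-analytic in $q\in(0,\infty)$, by
\[
B(\beta)=e^{-s_0\beta^2/2}A(\beta)=\sum_{j\geq0}m_j\frac{(-\beta)^j}{j!},\qquad m_0=1.
\]

\begin{lemma}\label{lem:exp}
For every $J\geq1$, uniformly in $t>0$,
\[
S(t)=\sum_{j<J}\frac{m_j\varepsilon^j}{j!}\,\partial_z^jQ_z(t)\big|_{z=x_c}+O(\varepsilon^J).
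\]
\end{lemma}
\begin{proof}
Put $G_c(v)=\sum_{j<J}(m_j/j!)\,\partial_c^j\erfc(c/\sqrt{2v})$ for $v>0$, and $G_c(v)=0$ otherwise. This function has bounded variation and $G_c(\infty)=1$. Its derivatives in $v$ and in $c$ are bounded uniformly for $c\geq1$. Let $\lambda=-i\omega$, so that $\mathrm{Re}\,\beta=|\omega|^{1/2}$. The Fourier--Stieltjes transform of $G_c$ is $\widehat G_c=e^{-\beta c}\sum_{j<J}m_j(-\beta)^j/j!$. Esseen's smoothing inequality gives
\[
\sup_v|\PP(\tau_c+s_0\leq v)-G_c(v)|\leq C\int_{|\omega|\leq c^J}\big|e^{-\lambda s_0}\phi_\beta(c)-\widehat G_c\big|\frac{d\omega}{|\omega|}+Cc^{-J}.
\]
For $|\omega|$ below a small $\omega_0$, Lemma \ref{lem:A} bounds the difference by
\[
C|\omega|^{J/2}e^{-c|\omega|^{1/2}}+C|\omega|^{1/2}e^{-\delta c},
\]
which contributes $O(c^{-J})$.

For $|\omega|\geq\omega_0$, let $f$ be the density of $(T,\xi)$. The norm of $K$ on bounded functions is at most $\int|\int e^{i\omega s}f(s,u)\,ds|\,du$. This is continuous in $\omega$, is less than $1$ for $\omega\neq0$, and tends to $0$ at infinity. So it is at most some $\varrho<1$, and
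\[
|\phi_\beta(c)|\leq|K^n\phi_\beta(c)|+2\PP(\tau_c\leq T_n)\leq\varrho^n+2\PP(\tau_c\leq T_n).
\]
Take $n$ to be a small multiple of $c$. By Chernoff's bound for a sum of $n$ copies of $\Gamma$, the right side is $O(e^{-\delta c})$. So is $\widehat G_c$. Hence $\PP(\tau_c\leq s)=G_c(s+s_0)+O(c^{-J})$. Here $s+s_0$ may be replaced by $V(s)$: the two differ by $O(e^{-c})$ for $s\geq c$, and both values of $G_c$ are $O(e^{-\delta c})$ for $s\leq c$.

Finally let $c=x_c/\varepsilon$. Then $k\tau$ is the time at which $X$ meets the boundary $c(1-(x_0/x_c)e^{-s})$, which is at least $\eta c$ for a fixed $\eta\in(0,1]$. By Gaussian concentration, $\max_{s\leq c}X_s<\eta c/2$ except with probability $O(e^{-\delta c})$. On this event $\tau_{c_-}\leq k\tau\leq\tau_{c_+}$, where $c_\pm=c(1\pm|x_0/x_c|e^{-c})$. The claim follows, since $\partial_c=\varepsilon\partial_z$.
\end{proof}

\subsection{Perturbation of the `eigen' colouring}
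Put $\beta_0=\beta$ and $\beta_j=\sqrt{\beta^2+2j}$ for $j\geq1$. These roots are familiar from Hermite expansions for Ornstein--Uhlenbeck noise \citep{Georgiou,Marshall}. The radicands are square-free and pairwise coprime. So for each $n\geq1$ the field $\mathbb C(\beta,\beta_1,\beta_2,\dots)$ has an automorphism $\iota_n$ that changes the sign of $\beta_n$ alone, and it commutes with $d/d\beta$. The next lemma shows that every order of perturbation brings in a new root.

\begin{lemma}\label{lem:pert}
Write $A=\sum_nA_n(\beta)\alpha^n$ near $\beta=\alpha=0$. Then $A_n$ is a polynomial in $\beta_0,\dots,\beta_n$, with $A_0=1$ and $A_1=\beta\beta_1$. Moreover $d_n:=A_n-\iota_nA_n\neq0$ for every $n\geq1$.
\end{lemma}
\begin{proof}
Let $\beta>0$ be small, and let $H_j$ be the monic Hermite polynomials for the weight $e^{-u^2}$. The processes $e^{\beta_jW_s-\lambda s}H_j(U_s-\beta_j)$ are martingales. Up to $\tau_c$, for $c>0$, each is dominated by a multiple of the integrable variable $\sup_se^{-\lambda s+C|U_s|}$. Optional stopping gives
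\begin{equation}\label{eq:mart}
\E[e^{-\lambda\tau_c}f_j(U_{\tau_c})]=H_j(-\beta_j)e^{-\beta_jc},\qquad f_j(u)=e^{-\alpha\beta_ju}H_j(u-\beta_j).
\end{equation}
There is a formal identity $1=\sum_n\sum_{j\leq n}a_{jn}\alpha^nf_j(u)$. Its coefficients are determined by $a_{00}=1$ and, for $n\geq1$,
\begin{equation}\label{eq:rec}
\sum_{j\leq n}a_{jn}H_j(u-\beta_j)=-\sum_{i=1}^n\sum_{j\leq n-i}a_{j,n-i}\frac{(-\beta_ju)^i}{i!}H_j(u-\beta_j).
\end{equation}
Thus $a_{jn}$ is a polynomial in $\beta_0,\dots,\beta_n$. In particular $a_{11}=\beta$ and $a_{01}=\beta\beta_1$.

Truncating the identity after order $n$ leaves an error $O(|\alpha|^{n+1}e^{C|u|})$. To control its effect, note that
\[
e^{\beta c}\,\E\big[e^{-\lambda\tau_c+C|U_{\tau_c}|}\big]\leq\E_\beta e^{C'|U_{\tau_c}|}\leq C''\,\E_\beta\big[(1+\Gamma)e^{C'U^*}\big]<\infty,
\]
uniformly in $c>0$ and small $\alpha$. The second inequality follows by summing over cycles. A cycle can contain $\tau_c$ only if it starts within $C\Gamma$ of $c$, and under $\PP_\beta$ the transient walk $W_{T_i}$ visits an interval of length $l$ on average $O(1+l)$ times. Now insert the truncated identity in $e^{\beta c}\E e^{-\lambda\tau_c}$, use (\ref{eq:mart}), and let $c\to\infty$. This gives $A=\sum_{i\leq n}a_{0i}\alpha^i+O(|\alpha|^{n+1})$, so $A_n=a_{0n}$.

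The right side of (\ref{eq:rec}) does not involve $\beta_n$, and neither does its coefficient of $u^n$, which is $a_{nn}$. Applying $1-\iota_n$ gives
\[
\sum_{j<n}(a_{jn}-\iota_na_{jn})H_j(u-\beta_j)=a_{nn}\left[H_n(u+\beta_n)-H_n(u-\beta_n)\right].
\]
Let $\beta\to+\infty$ in these algebraic identities. From $a_{nn}=-\sum_{i=1}^na_{n-i,n-i}(-\beta_{n-i})^i/i!$, induction gives $a_{nn}\sim\beta^n/n!$. Also $\beta^{-j}H_j(\beta v\pm\beta_j)\to(v\pm1)^j$. Putting $u=\beta v$ and reading off the coefficient with $j=0$ gives $d_n\sim2^n\beta^{2n}/n!$.
\end{proof}

\subsection{Colourings at any distance from the `eigen' case}
To reach every $q\neq1$, the function $B$ is identified with a generalized Piterbarg constant (see \citep{Debicki}). For a continuous centred Gaussian process $G$, on an interval starting at $0$, with variogram $\gamma(u,v)=\Var(G_u-G_v)$, and for a continuous function $\ell$, put
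\[
\mathcal P(\gamma,\ell)=\E\sup_u\exp\big(G_u-\tfrac12\Var G_u-\ell(u)\big).
\]
Write $\mathcal P(\gamma)$ when the interval is $[0,\infty)$ and $\ell(u)=u/2$.

\emph{Comparison.} The quantity $\mathcal P$ depends on $G$ only through $\gamma$, and is non-decreasing in $\gamma$. Comparisons of this kind are known \citep{Debicki,Vitale}, and the proof is short. Restrict to finitely many times and replace the maximum by $f(g)=(\sum_i e^{pg_i})^{1/p}$, $p\geq1$. Then $\sum_j\partial_{ij}f=\partial_if$, and $\partial_{ij}f\leq0$ for $i\neq j$. Along a linear interpolation of two covariances the expectation therefore has derivative $-\frac14\sum_{i\neq j}\dot\gamma_{ij}\,\E\partial_{ij}f$. This is non-negative if $\dot\gamma\geq0$. Let $p\to\infty$ and refine the set of times.

\emph{Continuity.} Suppose that $\gamma$ and $\ell$ converge locally uniformly, on intervals increasing to $[0,\infty)$, with $\gamma\leq C|u-v|$ and $\ell\geq\delta u$. Then $\mathcal P$ converges to its value at the limit. On a bounded interval, normalise $G_0=0$ and use weak convergence and Gaussian concentration. The interval $[j,j+1]$ contributes at most $Ce^{-\delta j}$, by comparison with Brownian motion.

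\begin{lemma}\label{lem:pit}
The function $B$ continues analytically along $(0,\infty)$, and there $2B(\beta)=\mathcal P(\gamma_\beta)$, where
\[
\gamma_\beta(u,v)=|u-v|+(q^2-1)\beta^2\big(1-e^{-|u-v|/\beta^2}\big).
\]
\end{lemma}
\begin{proof}
Fix $\beta_*>0$, let $\lambda_*=\beta_*^2/2$, and let $\beta$ range over a small complex neighbourhood of $\beta_*$. By (\ref{eq:renewal}), the even function $\rho=(1-K)\phi_\beta$ satisfies, for $c>0$,
\begin{align*}
|\rho(c)|&\leq2\E[e^{-\mathrm{Re}\,\lambda\,\tau_c};\tau_c\leq T]\\
&\leq2e^{-\beta_*c}\,\E_{\beta_*}\big[e^{|\lambda-\lambda_*|T+CU^*};C\Gamma\geq c\big]=O(e^{-(\beta_*+\delta)c}).
\end{align*}
So $\widehat\rho=\int e^{\theta c}\rho(c)\,dc$ is analytic in $(\beta,\theta)$ near $(\beta_*,\beta_*)$. By the same change of measure, so is $\psi(\beta,\theta)=\E e^{-\lambda T+\theta\xi}$.

For real $\beta>0$ the function $\psi(\beta,\cdot)$ is convex, with $\psi(\beta,0)<1=\psi(\beta,\beta)$. Hence $1-\psi$ is positive for $0\leq\theta<\beta$ and has a simple zero at $\theta=\beta$. Since $\phi_\beta=\sum_nK^n\rho$, the function
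\[
R(\beta,\theta)=(\beta-\theta)\int_{\mathbb R}e^{\theta c}\phi_\beta(c)\,dc=\frac{(\beta-\theta)\,\widehat\rho}{1-\psi},\qquad0<\theta<\beta,
\]
extends analytically across the diagonal. For small $\beta$, letting $\theta\uparrow\beta$ and using Lemma \ref{lem:A} gives $R(\beta,\beta)=A(\beta)$. This is the required continuation.

Let $M_s=\max_{[0,s]}X$. Then $e^{-\theta^2V(s)/2}\E e^{\theta M_s}$ is the value of $\mathcal P$ for $G_u=\theta X_{s-u/\theta^2}$ and $\ell(u)=\frac12\theta^2[V(s)-V(s-u/\theta^2)]$ on $[0,\theta^2s]$. As $s\to\infty$,
\[
\Var(X_{s+u}-X_s)\to u+(q^2-1)(1-e^{-u}),\qquad \ell(u)\to u/2.
\]
Also $V'\geq\min(1,q^2)$. By continuity, $\E e^{\theta M_s}\sim\mathcal P(\gamma_\theta)e^{\theta^2(s+s_0)/2}$. Now multiply the identity
\[
\int_0^\infty\lambda e^{-\lambda s}\,\E e^{\theta M_s}\,ds=1+\theta\int_0^\infty e^{\theta c}\phi_\beta(c)\,dc
\]
by $\beta-\theta$ and let $\beta\downarrow\theta$. The result is $\frac12\theta\,\mathcal P(\gamma_\theta)e^{\theta^2s_0/2}=\theta A(\theta)$.
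\end{proof}

\begin{lemma}\label{lem:notexp}
For $q\neq1$, $B$ is not of the form $\sum_jp_j(\beta)e^{a_j\beta}$ with finitely many complex $a_j$ and polynomials $p_j$.
\end{lemma}
\begin{proof}
A function of this form that converges as $\beta\to+\infty$ does so exponentially fast, because a non-zero trigonometric polynomial does not tend to zero. It will be shown that $B$ converges, but no faster than a power.

Write $\bar u=\min(u,1)$. For $\eta>-1$, let $\Pi(\eta)$ be the value of $\mathcal P$ for
\[
G_u=q\big[W_u+(\sqrt{1+\eta}-1)\,\bar u\,W_1\big],\qquad \gamma=q^2\big[|u-v|+\eta(\bar u-\bar v)^2\big].
\]
By continuity $2B(\beta)\to\Pi(0)$. The function $s-1+e^{-s}$ is increasing for $s\geq0$ and is at least $s^2/3$ on $[0,1]$. So for $\beta\geq1$ and $\eta=(1-q^2)/(3q^2\beta^2)$, this variogram lies between $q^2|u-v|$ and $\gamma_\beta$. Comparison gives
\[
|2B(\beta)-\Pi(0)|\geq|\Pi(\eta)-\Pi(0)|.
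\]
It remains to show that $\Pi$ is analytic and non-constant, for then the right side is at least a power of $1/\beta$ for large $\beta$.

By Gaussian projection, $W_u=W_u^\perp+Y_1\bar u+Y_2\bar u^2$. Here $Y$ is a non-degenerate Gaussian vector independent of $W^\perp$, and $W_1=Y_1+Y_2$. In $G_u-\frac12\Var G_u$, the only effect of $\eta$ is to replace $Y$ by
\[
\big(Y_1+(\sqrt{1+\eta}-1)(Y_1+Y_2),\ Y_2-q\eta/2\big).
\]
So $\Pi(\eta)$ is the integral of a fixed function of growth $O(e^{C|y|})$ against a non-degenerate Gaussian density on $\mathbb R^2$ whose parameters are analytic in $\eta$. Hence $\Pi$ is analytic on $(-1,\infty)$. It is unbounded, since for $\eta>0$ comparison with $q\sqrt\eta\,\bar uW_1$ gives
\[
\Pi(\eta)\geq e^{-1/2}\,\E\sup_{0\leq a\leq q\sqrt\eta}e^{aW_1-a^2/2}\geq e^{-1/2}q\sqrt{\eta/(2\pi)}.\qedhere
\]
\end{proof}

\subsection{Best image formulas: proof of Theorem \ref{th:images}}
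(a) By Lemma \ref{lem:pert},
\begin{equation}\label{eq:first}
B(\beta)=1+\alpha\big(\beta\sqrt{\beta^2+2}-\beta^2\big)+O(\alpha^2),
\end{equation}
so $m_1=-\sqrt2\,\alpha+O(\alpha^2)$. By Lemma \ref{lem:pit} and comparison, $B(\beta)$ is non-decreasing in $q$ for $\beta>0$. Since $B(0)=1$, the coefficient $m_1=-B'(0)$ is non-increasing in $q$. It therefore vanishes only at $q=1$, and Lemma \ref{lem:exp} with $J=2$ gives (a).

(b) Let $\Delta_n=\det(m_{i+j})_{0\leq i,j<n}$, so that $\Delta_0=\Delta_1=1$. Kronecker's theorem \citep{Salem} states that if $\Delta_n=0$ for all large $n$, then $(m_j)$ satisfies a linear recurrence with constant coefficients. The function $B$ would then solve a linear differential equation with constant coefficients, contradicting Lemma \ref{lem:notexp}. So the indices with $\Delta_n\neq0$ form an infinite sequence $0=n_0<n_1<\cdots$.

The upper bound uses quadrature for the linear functional $\Lambda(u^j)=m_j$, as in the theory of partial realizations \citep{Gragg}. The case $N=0$ is trivial. Let $n=n_i\geq1$, $n'=n_{i+1}$ and $d=n+n'-1$. Since $\Delta_n\neq0$, there is a monic $P$ of degree $n$ with $\Lambda(Pu^j)=0$ for $j<n$. Suppose that $l$ is the least index with $\Lambda(Pu^l)\neq0$. In the basis
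\[
1,\dots,u^{n-1},\ P,Pu,\dots,Pu^{l-n},
\]
the form $(f,g)\mapsto\Lambda(fg)$ is block diagonal. Its second block is anti-triangular, with $\Lambda(Pu^l)$ on the anti-diagonal. Thus $\Delta_{l+1}\neq0$, and $l\geq n'-1$. Hence $\Lambda$ vanishes on all multiples of $P$ of degree below $d$.

For an entire function $f$, let $\Lambda_P(f)$ be $\Lambda$ applied to the Hermite interpolant of $f$ at the $n$ roots of $P$. By what was just shown, $\Lambda_P=\Lambda$ on polynomials of degree below $d$. Take $f(u)=Q_{x_c+\varepsilon u}(t)$. The function $Q_z(t)$ is bounded on $|z-x_c|\leq x_c/2$, uniformly in $t>0$. Taylor's formula and Lemma \ref{lem:exp} therefore give
\[
S(t)=\Lambda_P(f)+O(\varepsilon^d)\qquad\text{uniformly in }t>0.
\]
If the roots are simple, $\Lambda_P(f)$ is an $n$-image formula. Otherwise it is a uniform limit of such formulas, obtained by separating the roots. Thus
\begin{equation}\label{eq:upper}
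\err_N=O(\varepsilon^{n_i+n_{i+1}-1})\qquad\text{for }n_i\leq N<n_{i+1}.
\end{equation}

For the lower bound use Lemma \ref{lem:hankel} with size $n'$ and $P_j=(\zeta-\zeta_c)^j$. By (\ref{eq:LQ}) and Lemma \ref{lem:exp},
\[
\mathcal L_S\big((\zeta-\zeta_c)^j\big)=g(x_c)\,(-hx_c\zeta_c\,\varepsilon)^j\,\big(m_j+O(\varepsilon)\big).
\]
As $\Delta_{n'}\neq0$, the determinant has order $\varepsilon^{n'(n'-1)}$. The exponents in (\ref{eq:upper}), summed over all $N<n'$, give
\[
\sum_{j\leq i}(n_{j+1}-n_j)(n_j+n_{j+1}-1)=n'(n'-1).
\]
So every bound in (\ref{eq:upper}) is sharp. Since $\varepsilon\asymp k^{-1/2}$, this proves (b).

(c) Each $\Delta_n$ is real-analytic in $q\in(0,\infty)$, so it suffices to show that none vanishes identically. For $j\geq1$ write $m_j=\alpha\dot m_j+O(\alpha^2)$. Then
\[
\Delta_{n+1}=\alpha^n\det(\dot m_{i+j})_{1\leq i,j\leq n}+O(\alpha^{n+1}).
\]
By (\ref{eq:first}), $\dot m_2=-2$, the higher even $\dot m_j$ vanish, and for $j\geq0$
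\[
\dot m_{2j+3}=\frac{(-1)^{j+1}(2j+3)!}{\pi\,2^{j+1/2}}\int_0^1s^{j-1/2}(1-s)^{1/2}\,ds.
\]
Writing the factorial as a gamma integral shows that $(-1)^{j+1}\dot m_{2j+3}$ is the moment sequence of a positive measure on $(0,\infty)$ with infinite support. Hence the matrices
\[
\mathsf C_l=(\dot m_{2i+2j+3})_{0\leq i,j<l},\qquad \mathsf C_l'=(\dot m_{2i+2j+5})_{0\leq i,j<l}
\]
are non-singular. Sort the indices $1,\dots,n$ by parity. The even--even block of $(\dot m_{i+j})$ is zero, and the only non-zero entry of the odd--odd block is $\dot m_2$. The determinant is therefore $\pm(\det\mathsf C_l)^2$ for $n=2l$, and $\pm\dot m_2(\det\mathsf C_l')^2$ for $n=2l+1$. Neither is zero. \qed

\subsection{Holonomic formulas: proof of Theorem \ref{th:holonomic}}
\emph{Step 1: $B$ is not holonomic, for all but countably many $q$.} The argument adapts the idea of detecting unsolvable models through the growing set of singularities of their series coefficients \citep{Guttmann}.

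Fix $n$. Form the matrix whose $(n+1)^2$ columns are the Taylor coefficients at $\beta=0$ of $\beta^i\partial_\beta^jA$, $0\leq i,j\leq n$. Its entries are real-analytic in $q$. Suppose that all its maximal minors vanish identically. Then it has a non-zero kernel vector that is analytic at $\alpha=0$. Dividing by a power of $\alpha$ gives an equation $(\sum_l\alpha^lL_l)A=0$, in which the $L_l$ are differential operators with polynomial coefficients and $L_0\neq0$.

The coefficient of $\alpha^j$ reads $L_0A_j=-\sum_{l=1}^jL_lA_{j-l}$. By Lemma \ref{lem:pert} the right side is fixed by $\iota_j$, so $L_0d_j=0$ for every $j\geq1$. But the $d_j$ are linearly independent, since $\iota_jd_j=-d_j\neq0$ while $\iota_j$ fixes $d_1,\dots,d_{j-1}$. A non-zero differential operator cannot have infinitely many independent solutions. So some minor has only countably many zeros in $q$. Taking the union over $n$, the function $A$ is not holonomic outside a countable set of $q$, and hence neither is $B$. Fix such a $q$.

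\emph{Step 2: the expansion of $S$ satisfies no formal equation.} On $I$ one has $\nu(t)=v+O(e^{-kt_1})$, where $v=\sigma^2t/q^2+\varepsilon^2s_0$. For large $k$ the range of $v$ contains a fixed open interval $I'\subset(0,\infty)$. There, by Lemma \ref{lem:exp}, $1-S$ has the uniform asymptotic series
\[
\mathbf G(v)=\sum_{j\geq0}\frac{m_j\varepsilon^j}{j!}\,\partial_z^j\erfc\big(z/\sqrt{2v}\big)\Big|_{z=x_c}.
\]
Suppose that a non-trivial finite relation $\sum c_{ij}(\varepsilon)v^i\partial_v^j\mathbf G=0$ holds on $I'$, with formal power series $c_{ij}$. At each order in $\varepsilon$ it extends to all $v>0$ by analyticity. All terms vanish to infinite order at $v=0$, so Laplace transforms may be taken order by order, without boundary terms:
\[
\sum c_{ij}(\varepsilon)(-\partial_\lambda)^i\lambda^j\left[\lambda^{-1}e^{-x_c\beta}B(\varepsilon\beta)\right]=0,\qquad\lambda=\beta^2/2.
\]
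Change the variable to $\beta$ and conjugate the operator by $\lambda^{-1}e^{-x_c\beta}$. This gives a non-trivial relation
\[
\sum_{i,j,l}c'_{ijl}\,\varepsilon^l\beta^i(\beta\partial_\beta)^jB(\varepsilon\beta)=0,
\]
where $i$ and $j$ range over finite sets of integers. Each $(\beta\partial_\beta)^jB(\varepsilon\beta)$ is a series in the product $\varepsilon\beta$. So the terms with a given value of $l-i$ must cancel among themselves. For at least one value they form a non-trivial finite differential equation for $B$ with Laurent polynomial coefficients, contradicting Step 1.

\emph{Step 3: the lower bound.} Let $n=2N+1$. If $F\in\mathcal D_N$, then $1-F$, as a function of $v$, satisfies a non-trivial equation of order and degree at most $n$. To see this, differentiate the inhomogeneous equation for $1-F$ a further $N+1$ times.

For a test function $\varphi\in C_c^\infty(I')$ and a bounded function $G$, consider the vector
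\[
\mathbf w_\varphi(G)=\Big(\int G\,(-\partial_v)^j(v^i\varphi)\,dv\Big)_{0\leq i,j\leq n}.
\]
By Step 2, the vectors $\mathbf w_\varphi(\mathbf G)$ span the whole space of dimension $(n+1)^2$ over the field of formal Laurent series in $\varepsilon$. Choose test functions that give a basis, and let $\mathsf D(G)$ be the determinant of the corresponding vectors. The series $\mathsf D(\mathbf G)$ is non-zero, so $|\mathsf D(1-S)|\asymp\varepsilon^l$ for some $l$.

On the other hand, $\mathsf D(1-F)=0$ for every $F\in\mathcal D_N$, because the coefficients of its equation give a kernel vector. The map $\mathsf D$ does not depend on $k$, and is Lipschitz in the supremum norm on bounded sets. Hence $\|S-F\|\geq\delta\varepsilon^l$ for all such $F$ and all large $k$. \qed

\section{Discussion}
For fast sub-threshold neurons, `eigen' noise is the only member of the family (\ref{eq:model}) with $r/k>0$ for which a fixed number of images is accurate beyond all powers of $k$. For this colouring the matched formula of \citep{Houben} is optimal among one-image formulas, up to a constant. When $x_0\neq0$, however, its error is exponentially small in $\sqrt k$ and not in $k$. The proof shows the cause: the error comes from rare spikes at times close to $x_c/(\sigma\sqrt{2k})$, long before the typical passage time.

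For every other ratio the matched formula has an error of order $k^{-1/2}$, and is not optimal even among one-image formulas. Replacing $x_c$ by $x_c+m_1\varepsilon$ reduces the error to $O(1/k)$, in line with the known threshold shifts. For all but countably many ratios, each further image then gains exactly one power of $k$. The optimal positions may be complex. The lower bounds apply to real images as well, and interpolation at any $N$ distinct real points gives an error $O(k^{-N/2})$. The exact order for real images is not determined here.

Some restriction on the approximating formulas is necessary, since a single Gaussian with a freely chosen variance function can reproduce any survival curve. Theorem \ref{th:holonomic} shows that a mild restriction already gives a power-law barrier, although its proof does not give the exponent. It remains open whether $r=k$ is the only exceptional ratio in Theorems \ref{th:images}(c) and \ref{th:holonomic}, and what happens when $N$ grows with $k$.

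\end{document}
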